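# Sharp iteration complexity of a norm-free step size for the split common fixed point problem and an application to signal processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thong, Dung, Tham and Duong recently proposed two algorithms with momentum for the split common fixed point problem with demicontractive operators $S,T$ and a linear operator $A$. Their step size does not use $\|A\|$, but its denominator contains the additional term $\|(I-S)q\|^2$. We determine what this term costs. Consider consistent problems, damping of order $O(1/n)$, and momentum capped by a multiple of the damping. The worst-case number of iterations needed for a small relative residual $\varepsilon$ has exact order $\varepsilon^{-2}(1+\|A\|^{-4/3})$ when $S$ is a projection or a proximity operator, $\varepsilon^{-2}(1+\|A\|^{-2})$ when $S$ is nonexpansive, and $\varepsilon^{-2}+\|A\|^{-4}\varepsilon^{-4}$ in general. Without the term, $O(\varepsilon^{-2})$ iterations always suffice. The lower bounds hold for every admissible momentum, provided the radius of the problem is at least a fixed multiple of the cap constant. When $S$ is a projection, a linear error bound holds and the damping varies slowly, we also obtain a sharp last-iterate rate, again with the factor $\|A\|^{-4/3}$.

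*2020 Mathematics Subject Classification.* 47H09, 47J25, 65K15, 90C25.

*Keywords.* Split common fixed point; demicontractive operator; self-adaptive step size; iteration complexity; signal processing.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Given $S:H_1\to H_1$ and $T:H_2\to H_2$, the split common fixed point problem of Censor and Segal [6] asks for a point of

$$\Omega:=\{x\in H_1: x\in Fix(S),\ Ax\in Fix(T)\}.\tag{1}$$

For metric projections $S=P_C$ and $T=P_Q$ this is the split feasibility problem, which Byrne [4] solved by the CQ algorithm. Moudafi [10] treated demicontractive operators. These methods need an estimate of $\|A\|$.

López et al. [9] removed this requirement for projections, and Cui and Wang [7] for demicontractive operators. At the current point $q$ they use a step size of the form

$$\tau(q)=\gamma_0\frac{\|(I-T)Aq\|^2}{\|A^*(I-T)Aq\|^2}.\tag{2}$$

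Boikanyo [2] gave a strongly convergent version. More recently, Thong, Dung, Tham and Duong [13] combined momentum and damping towards the origin with the step size

$$\tau(q)=\gamma_0\frac{\|(I-T)Aq\|^2}{\|(I-S)q\|^2+\|A^*(I-T)Aq\|^2},\tag{3}$$

and proved strong convergence to the solution of minimum norm. Denominators of this kind appear earlier in Moudafi and Thakur [11], and Tang and Gibali [12] used a step size of the form (3) for resolvents.

The additional term in (3) breaks a symmetry. Replacing $A$ by $cA$ and $T$ by $cT(\cdot/c)$, with $c>0$, only changes the unit of measurement in $H_2$. The set $\Omega$ and the iterates produced by (2) stay the same, but those produced by (3) do not. This suggests the following question.

*The step size (3) can be computed without $\|A\|$. Is the speed of the resulting algorithms also independent of $\|A\|$, and if not, what is the exact dependence?*

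The closest quantitative results are the linear rates of Wang et al. [14] and of Cegielski, Reich and Zalas [5], obtained under regularity assumptions. They concern steps such as (2), which are bounded below by a multiple of $\|A\|^{-2}$. The step (3) has no such lower bound, and we know of no earlier rate for it.

Write $\delta=\|A\|$. We work with damping $O(1/n)$ and capped momentum, as in the experiments of [13]. Our contributions are the following.

1. We find the exact worst-case order of the number of iterations needed to reach a relative residual $\varepsilon$, uniformly in $\delta>0$ and small $\varepsilon$. The operator $T$ ranges over all demicontractive operators. The lower bounds require the radius of the problem to be at least a fixed multiple of the cap constant.

   | Class of $S$ | Worst-case order with (3) |
   |---|---|
   | projections, proximity operators | $\varepsilon^{-2}(1+\delta^{-4/3})$ |
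   | resolvents, nonexpansive operators | $\varepsilon^{-2}(1+\delta^{-2})$ |
   | $\theta$-Hölder demicontractive operators | $\varepsilon^{-2}(1+\delta^{-2})+(\delta^4\varepsilon^{4+2\theta})^{-1/(1+2\theta)}$ |
   | all demicontractive operators | $\varepsilon^{-2}+\delta^{-4}\varepsilon^{-4}$ |

   With (2), the bound $O(\varepsilon^{-2})$ holds in every row. Thus (3) distinguishes convex minimization from monotone inclusions, and it can square the complexity even when $\|A\|=1$.

2. To treat all proximity operators, we prove a weak-type estimate for perturbed proximal iterations, which may be useful elsewhere.

3. For a projection $S$, under a linear error bound and slowly varying damping, we prove a sharp last-iterate rate for the distance to $\Omega$. The upper bound covers consistent instances of the sparse recovery problem in [13].

The exponent $4/3$ has a heuristic explanation. Let $r=\|(I-T)Aq\|/\delta$. A step of length $p$ away from $C$, followed by a relaxed projection, leaves a residual $s\approx p$. For small $\delta$, rule (3) then allows only $p\approx\delta^4r^3/s^2$. These relations balance at $p\approx\delta^{4/3}r$, whereas (2) gives $p\approx r$.

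Section 2 contains the definitions and the weak-type estimate. The upper and lower bounds are proved in Section 3, the application is given in Section 4, and Section 5 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space.

**Definition 2.1.** An operator $S:H\to H$ with $Fix(S)\ne\emptyset$ is *$\beta$-demicontractive* if

$$\langle x-Sx,x-z\rangle\ge\frac{1-\beta}{2}\|x-Sx\|^2\qquad\forall x\in H,\ z\in Fix(S).\tag{4}$$

It is *quasi-nonexpansive* if this holds with $\beta=0$.

The fixed point set of such an operator is closed and convex when $\beta<1$. With $U_\lambda:=(1-\lambda)I+\lambda S$ and $\lambda>0$, expanding the square and using (4) gives the standard estimate

$$\|U_\lambda x-z\|^2\le\|x-z\|^2-\lambda(1-\beta-\lambda)\|x-Sx\|^2.\tag{5}$$

By a *proximity operator* we mean that of a proper lower semicontinuous convex function. If $S$ is such an operator, then $S$ and $I-S$ are firmly nonexpansive. Moreover $I-S=\nabla\varphi$, where the convex function $\varphi$ is the Moreau envelope [3, Chapter 12]. Projections onto nonempty closed convex sets are examples.

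The next lemma is a discrete weak-type $(1,1)$ counterpart of Brézis' $L^2$ estimate for forced gradient flows (see [1]). Its proof uses the classical Pasch–Hausdorff envelope [3, Chapter 12] as a Lyapunov function.

**Lemma 2.2.** *Let $S$ be a proximity operator, $z\in Fix(S)$ and $0<\eta\le\eta_n\le1$. Suppose that*

$$x_{n+1}=x_n-\eta_n(I-S)x_n+f_n,\qquad j\le n\le k.$$

*Then, for every $t>0$,*

$$\#\{n\in[j,k]:\|(I-S)x_n\|\ge t\}\le\frac{2}{\eta t}\Big(\|x_j-z\|+\sum_{n=j}^k\|f_n\|\Big).$$

*Proof.* Normalize $\varphi$ so that $\min\varphi=\varphi(z)=0$, and put

$$\Lambda(x)=\min_y\{\varphi(y)+t\|x-y\|\}.$$

The minimum is attained by convexity, continuity and coercivity. The function $\Lambda$ is $t$-Lipschitz, and $0\le\Lambda(x)\le t\|x-z\|$.

Let $y_n$ attain the minimum for $x=x_n$. Either $y_n=x_n$, or the optimality condition gives $\|\nabla\varphi(y_n)\|=t$. Hence $\|\nabla\varphi(y_n)\|\ge t$ whenever $\|\nabla\varphi(x_n)\|\ge t$.

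The map $G_n=I-\eta_n\nabla\varphi$ is nonexpansive. Since $\nabla\varphi$ is $1$-Lipschitz, we have $\varphi(G_ny)\le\varphi(y)-\frac\eta2\|\nabla\varphi(y)\|^2$. Therefore

$$\Lambda(x_{n+1})\le\varphi(G_ny_n)+t\|G_nx_n-G_ny_n\|+t\|f_n\|\le\Lambda(x_n)-\frac\eta2\|\nabla\varphi(y_n)\|^2+t\|f_n\|.$$

Summing over $n$ proves the lemma. □

## 3. Complexity results

We work under three conditions.

**Condition 3.1.** $S$ and $T$ are demicontractive with constants $\beta,\mu\in[0,1)$, the set $\Omega$ is nonempty, and $\delta:=\|A\|>0$.

**Condition 3.2.** $\gamma\in(0,1)$, $\gamma_0:=(1-\mu)\gamma$ and $\lambda\in(0,1-\beta)$. For some $a,K>0$ and $R_0\ge0$,

$$a\le\xi_n\le1-\rho_n,\qquad 0\le\rho_n\le K/n,\qquad 0\le\kappa_n\le R_0\rho_n.$$

**Condition 3.3.** The radius $R>0$ satisfies $R\ge R_0$ and $\|v_1\|\le R$, and some $z\in\Omega$ has $\|z\|\le R$.

**Algorithm 3.4.** Start from $v_0,v_1\in H_1$.

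**Step 1.** Choose any $\alpha_n\ge0$ with $\alpha_n\|v_n-v_{n-1}\|\le\kappa_n$, and set

$$q_n=v_n+\alpha_n(v_n-v_{n-1}),\qquad u_n=q_n-\tau(q_n)A^*(I-T)Aq_n.$$

Here $\tau$ is given by (3), with $\tau=0$ if the denominator vanishes.

**Step 2.** Set

$$v_{n+1}=(1-\xi_n-\rho_n)v_n+\xi_nU_\lambda u_n.$$

**Remark 3.5.** This scheme contains both algorithms of [13] when their damping is $O(1/n)$. Algorithm 3.7 there already has this form. For Algorithm 3.4 there, with its parameter written $\rho_n'$, take $\rho_n=(1-\xi_n)(1-\rho_n')$. The undamped method $\rho_n=\kappa_n=0$ is also included.

For $q\in H_1$, let $u=q-\tau(q)A^*(I-T)Aq$ and $Wq=U_\lambda u$. Define the following functions of $q$:

$$r=\frac{\|(I-T)Aq\|}{\delta},\qquad s=\|(I-S)q\|,\qquad \sigma=\|(I-S)u\|,\qquad p=\|u-q\|,$$

$$e=\max\{r,\sigma,p\},\qquad D=\tau\delta^2r^2,\qquad\Delta=D+\sigma^2.$$

A subscript $n$ means evaluation at $q_n$. If $e_n$ is small, then $q_n$ and $u_n$ are close, and each nearly satisfies one of the two constraints in (1). Our measure of complexity is

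$$N(\varepsilon):=\min\{n\ge1:e_n\le\varepsilon R\}.$$

Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\beta,\mu,\gamma,\lambda,a,K$, and on $L$ where (10) is assumed. We put

$$m:=\min\{1,\delta^{4/3}\},\qquad c_0:=\min\{(1-\mu)(1-\gamma),\ \lambda(1-\beta-\lambda)\}.$$

Replacing $S,T$ by $S(R\,\cdot)/R$ and $T(R\,\cdot)/R$, and dividing $v_0,v_1,\kappa_n$ by $R$, divides all iterates by $R$. **In all proofs we therefore take $R=1$.** Then $\kappa_n\le\kappa\rho_n$, where $\kappa:=R_0/R\le1$.

The descent inequality (6) below is that of [13].

**Lemma 3.6.** *Assume Conditions 3.1–3.3 with $R=1$. For $q\in H_1$ and $\bar z\in\Omega$,*

$$\|u-\bar z\|\le\|q-\bar z\|,\qquad\|Wq-\bar z\|^2\le\|q-\bar z\|^2-c_0\Delta,\tag{6}$$

$$pe\le\Delta.\tag{7}$$

*If $e\ge\varepsilon>0$, then*

$$\Delta\ge\tfrac12\gamma_0\varepsilon^2\qquad\text{or}\qquad\Delta s^2\ge\tfrac12\gamma_0\delta^4\varepsilon^4.\tag{8}$$

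*Finally, for all $n,N\ge1$,*

$$\|v_n-z\|\le2,\qquad\|q_n-z\|\le3,\qquad\sum_{n=N}^{2N-1}\Delta_n\le B:=\frac{4+6K}{ac_0}.\tag{9}$$

*Proof.* Let $g=\|A^*(I-T)Aq\|\le\delta^2r$. Then

$$p^2=\tau^2g^2\le\gamma_0D,\qquad pr=\tau gr\le D.$$

Also $p\sigma\le\sqrt D\,\sigma\le\Delta$. These three inequalities give (7). By (4) for $T$,

$$\|u-\bar z\|^2\le\|q-\bar z\|^2-(1-\mu)D+p^2\le\|q-\bar z\|^2-(1-\mu)(1-\gamma)D,$$

and (6) follows from (5).

If $\max\{p,\sigma\}\ge\varepsilon$, then $\Delta\ge\varepsilon^2$. Otherwise $e\ge\varepsilon$ forces $r\ge\varepsilon$. By (4) we then have $g>0$, so

$$D\ge\frac{\gamma_0\delta^4r^4}{s^2+\delta^4r^2}.$$

The cases $s\le\delta^2r$ and $s>\delta^2r$ give the two alternatives in (8).

The point $v_{n+1}$ is a convex combination of $v_n$, $Wq_n$ and $0$. Hence

$$\|v_{n+1}-z\|\le(1-\rho_n)\|v_n-z\|+2\rho_n,$$

which proves the first two bounds in (9). Convexity of the squared norm and (6) now give

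$$\|v_{n+1}-z\|^2\le\|v_n-z\|^2+5\kappa_n+\rho_n-ac_0\Delta_n.$$

Sum this inequality and use $\sum_{n=N}^{2N-1}\rho_n\le K$. □

We come to the upper bounds.

**Theorem 3.7.** *Assume Conditions 3.1–3.3, and let $0<\varepsilon\le1$.*

(a) *If $S$ is a proximity operator, then $N(\varepsilon)\lesssim\varepsilon^{-2}(1+\delta^{-4/3})$.*

(b) *Suppose that, for some $\theta\in[0,1]$ and $L>0$,*

$$\|(I-S)x-(I-S)y\|\le LR^{1-\theta}\|x-y\|^\theta\qquad\text{whenever }\|x\|,\|y\|\le4R.\tag{10}$$

*Then*

$$N(\varepsilon)\lesssim\varepsilon^{-2}(1+\delta^{-2})+(\delta^4\varepsilon^{4+2\theta})^{-1/(1+2\theta)}.$$

(c) *If $S$ is nonexpansive, then $N(\varepsilon)\lesssim\varepsilon^{-2}(1+\delta^{-2})$.*

(d) *In all cases, $N(\varepsilon)\lesssim\varepsilon^{-2}+\delta^{-4}\varepsilon^{-4}$.*

*Proof.* Suppose that $e_n>\varepsilon$ for every $n\in[N,2N)$. It suffices to bound $N$ by the stated quantities. All indices below lie in this interval.

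**Claim 1.** Assertion (a) holds.

By (7) and (9), $\sum p_n\le B/\varepsilon$. Write Step 2 as

$$v_{n+1}=v_n-\lambda\xi_n(I-S)v_n+f_n,\qquad f_n=\xi_n(U_\lambda u_n-U_\lambda v_n)-\rho_nv_n.$$

Since $U_\lambda$ is nonexpansive and $\|v_n\|\le3$, we have $\|f_n\|\le p_n+4\rho_n$. Thus

$$\|v_N-z\|+\sum\|f_n\|\le B'/\varepsilon,\qquad B':=2+B+4K.$$

Apply Lemma 2.2 with $\eta=a\lambda$ and $t=8B'/(a\lambda\varepsilon N)$. At most $N/4$ indices satisfy $\|(I-S)v_n\|\ge t$. By (9), at most $N/4$ indices satisfy $\Delta_n>4B/N$.

Choose an index in neither set. As $I-S$ is nonexpansive,

$$\Delta_n\le\frac{4B}N,\qquad s_n\le t+\kappa_n\le t+\frac KN\lesssim\frac1{\varepsilon N}.$$

Now (8) gives either $N\lesssim\varepsilon^{-2}$ or $\delta^4\varepsilon^4\lesssim\varepsilon^{-2}N^{-3}$. The latter means $N\lesssim\delta^{-4/3}\varepsilon^{-2}$.

**Claim 2.** Assertion (b) holds.

Choose $n$ with $\Delta_n\le B/N$. By (6) and (9), both $q_n$ and $u_n$ have norm at most $4$. Hence (10) and (7) give

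$$s_n\le\sigma_n+Lp_n^\theta\le(B/N)^{1/2}+L\big(B/(\varepsilon N)\big)^\theta.$$

By (8), either $N\lesssim\varepsilon^{-2}$ or

$$\delta^4\varepsilon^4\lesssim N^{-2}+\varepsilon^{-2\theta}N^{-(1+2\theta)}.$$

One of the two terms on the right is at least half their sum, and (b) follows.

**Claim 3.** Assertions (c) and (d) hold.

A nonexpansive $S$ satisfies (10) with $\theta=1$ and $L=2$, and $\delta^{-4/3}\le1+\delta^{-2}$. This gives (c).

In general, (4) gives $\|(I-S)x\|\le2\|x-z\|/(1-\beta)$. So (10) holds with $\theta=0$ and $L=20/(1-\beta)$, where $0^0=1$. Since $\delta^{-2}\varepsilon^{-2}\le1+\delta^{-4}\varepsilon^{-4}$, we obtain (d). □

None of these bounds can be improved.

**Theorem 3.8.** *Fix parameters satisfying Condition 3.2, and let $R>0$ satisfy $R\ge1000R_0$. There are $\varepsilon_0,L_0>0$, depending only on $\lambda$ and $\gamma_0$, with the following property.*

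*Let $\delta>0$ and $0<\varepsilon\le\varepsilon_0$. For each bound of Theorem 3.7 there is a problem in the corresponding class, with $\|A\|=\delta$ and radius $R$, for which the reverse inequality $\gtrsim$ holds. In (b), $\theta\in[0,1]$ is arbitrary and $L=L_0$. The reverse inequality holds for $v_0=v_1=0$ and every admissible choice of $\{\alpha_n\}$.*

*The spaces have dimension at most three, $S$ and $T$ are quasi-nonexpansive, and $I-S$ and $I-T$ are demiclosed at zero. In (a), $S$ and $T$ are projections. In (c), $S$ is firmly nonexpansive. In (d), $S$ is continuous and $T$ is a projection.*

*Proof.* We have $R=1$ and $\kappa\le10^{-3}$. In each example $\Omega=\{z\}$ with $z=(1,0)$. We take $\varepsilon_0\le1/32$ and decrease it when necessary.

**Claim 1.** Let $H_1=\mathbb R^2$. Suppose that, for $|x|\le1/2$,

$$r(x,0)>\varepsilon,\qquad W(x,0)=(x+h(x),0),\qquad|h(x)|\le\bar h.$$

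Then $N(\varepsilon)\ge1/(4\bar h)$.

As long as the points $q_n$ lie in this segment, the iterates stay on the first axis. Identifying this axis with $\mathbb R$, we have

$$v_{n+1}=(1-\rho_n)v_n+\xi_n(q_n-v_n)+\xi_nh(q_n),$$

so $|v_{n+1}|\le(1-\rho_n)|v_n|+\kappa\rho_n+\bar h$. By induction,

$$|v_n|\le\kappa+(n-1)\bar h,\qquad |q_n|\le2\kappa+(n-1)\bar h\le\tfrac12$$

for all $n\le1+1/(4\bar h)$. For these indices $e_n>\varepsilon$.

**Claim 2.** Two projections can force $N(\varepsilon)\gtrsim\varepsilon^{-2}/m$.

We use two lines meeting at a small angle, the classical slow example for alternating projections. The lines will be positioned so that the first axis is invariant under $W$.

Fix $\Theta\in(0,\pi/4]$, and let $\psi_1,\psi_2>0$ satisfy $\psi_1+\psi_2=\Theta$. Set

$$\nu_1=(\sin\psi_1,-\cos\psi_1),\qquad\nu_2=(\sin\psi_2,\cos\psi_2),$$

so that $\langle\nu_1,\nu_2\rangle=-\cos\Theta$. Let $S$ be the projection onto the line $z+\nu_1^\perp$. Let $H_2=\mathbb R$, $Av=\delta\langle\nu_2,v\rangle$ and $T=P_{\{Az\}}$.

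At $q=(1-\ell,0)$ we have $s=|\ell|\sin\psi_1$ and $r=|\ell|\sin\psi_2$. Consequently

$$u=q+\ell p_*\nu_2,\qquad p_*:=\frac{\gamma_0\delta^4\sin^3\psi_2}{\sin^2\psi_1+\delta^4\sin^2\psi_2},$$

$$Wq=q+\ell\big[p_*\nu_2+\lambda(\sin\psi_1+p_*\cos\Theta)\nu_1\big].$$

The second coordinate of the bracket vanishes exactly when

$$p_*(\cos\psi_2-\lambda\cos\Theta\cos\psi_1)=\lambda\sin\psi_1\cos\psi_1.\tag{11}$$

As $\psi_1\to0$, the left side tends to $\gamma_0(1-\lambda)\sin\Theta\cos\Theta>0$ and the right side tends to zero. As $\psi_1\to\Theta$, the left side tends to zero and the right side has a positive limit. We may therefore fix a solution $\psi_1\in(0,\Theta)$ of (11).

The parenthesis in (11) lies in $[(1-\lambda)\cos\Theta,1]$, so $p_*\asymp\sin\psi_1$. For $y=\sin\psi_1/\sin\psi_2$, this says that $\delta^4/(y^2+\delta^4)\asymp y$, that is,

$$y+y^3/\delta^4\asymp1.$$

Hence $y\asymp m$. In particular $y\lesssim1$, so $\sin\psi_2\asymp\Theta$. We conclude that, for all $\ell\in\mathbb R$,

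$$W(1-\ell,0)=(1-(1-h)\ell,0),\qquad h\asymp m\Theta^2,\tag{12}$$

where $h=p_*\sin\psi_2+\lambda(\sin\psi_1+p_*\cos\Theta)\sin\psi_1$. Since $p_*\le\sin\psi_2$, we also have $0<h\le\Theta^2<1$.

Take $\Theta$ to be a fixed multiple of $\varepsilon$, large enough that $\sin\psi_2>2\varepsilon$. Claim 1 applies with $\bar h=3h/2$.

**Claim 3.** For $\delta\le1$, a linear resolvent $S$ can force $N(\varepsilon)\gtrsim\delta^{-2}\varepsilon^{-2}$.

Let $H_1=H_2=\mathbb R\times\mathbb C$, regarded as a real space. Put $A=\delta I$, $\omega=\delta\varepsilon$ and

$$S(x,w)=\Big(x,\frac w{1+i\omega}\Big).$$

This is the resolvent of the skew operator $(x,w)\mapsto(0,i\omega w)$. We have $U_\lambda(x,w)=(x,\zeta w)$, where $\operatorname{Re}\zeta\ge1-\omega^2$ and $\operatorname{Im}\zeta\le0$. Moreover $s(x,w)^2\ge\omega^2|w|^2/2$.

Let $G=\{(x,w):|x|\le1/2,\ |w|\le3\}$. Write $\hat w=w/|w|$, with $\hat w=1$ when $w=0$. Define $T(\delta q)=\delta(q+F(q))$, where

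$$F(q)=\begin{cases}\big(12\varepsilon^2,\ (\varepsilon^2+2i\varepsilon)\hat w\big),&q=(x,w)\in G,\\ z-q,&q\notin G.\end{cases}$$

On $G$,

$$4\varepsilon^2\le\|F\|^2\le5\varepsilon^2,\qquad\langle F,z-q\rangle=12\varepsilon^2(1-x)-\varepsilon^2|w|\ge3\varepsilon^2.$$

Thus $T$ is quasi-nonexpansive with $Fix(T)=\{\delta z\}$. The inequality $\|F(q)\|\ge\min\{2\varepsilon,\|q-z\|\}$ gives demiclosedness.

For $q\in G$ we have $r\ge2\varepsilon$ and $u=q+tF(q)$, where

$$0\le t=\frac{\gamma_0\delta^4\|F\|^2}{s^2+\delta^4\|F\|^2}\le\min\Big\{1,\frac{10\delta^2}{|w|^2}\Big\}.\tag{13}$$

We show by induction that $q_n=(x_n,w_n)\in G$ whenever $(n-1)\omega^2\le10^{-8}$. This holds for $q_1=0$. Suppose that it holds up to such an index $n$, and put

$$(x',w')=(1-\xi_n-\rho_n)q_n+\xi_nWq_n.$$

This point is within $\kappa\rho_n$ of $v_{n+1}$. Its first coordinate is $x'=(1-\rho_n)x_n+12\xi_nt_n\varepsilon^2$, and

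$$\begin{aligned}|w'|&\ge\operatorname{Re}\Big[(1-\xi_n-\rho_n)|w_n|+\xi_n\zeta\big(|w_n|+t_n\varepsilon^2+2it_n\varepsilon\big)\Big]\\&\ge(1-\rho_n)|w_n|-3\omega^2+\tfrac12\xi_nt_n\varepsilon^2.\end{aligned}$$

The function $J(x,w)=x-24|w|$ is $25$-Lipschitz, so

$$J(v_{n+1})\le(1-\rho_n)J(v_n)+50\kappa\rho_n+72\omega^2.$$

The same inequality holds at all earlier indices. Hence $J(v_n)\le50\kappa+72(n-1)\omega^2$, and

$$J(q_n)\le75\kappa+72(n-1)\omega^2.\tag{14}$$

Let $X_n$ be the first coordinate of $v_n$. Then

$$X_{n+1}=(1-\rho_n)X_n+\xi_n(x_n-X_n)+12\xi_nt_n\varepsilon^2,$$

which gives $X_{n+1}\ge-\kappa$ by induction. For an upper bound there are two cases.

- If $|w_n|\le1/200$, then (14) gives
$$X_{n+1}\le x'+\kappa\le0.12+76\kappa+72(n-1)\omega^2+12\varepsilon^2\le\tfrac14.$$
- If $|w_n|>1/200$, then (13) gives
$$X_{n+1}\le(1-\rho_n)X_n+\kappa\rho_n+5\cdot10^6\omega^2.$$

It follows inductively that $X_{n+1}\le\frac14+5\cdot10^6n\omega^2$. If $n\omega^2\le10^{-8}$, then $|x_{n+1}|\le1/2$, while $|w_{n+1}|\le3$ by (9). This completes the induction. Therefore $N(\varepsilon)\ge10^{-8}\omega^{-2}$.

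**Claim 4.** Let $\theta\in[0,1]$, and define $p_0>0$ by $p_0^{1+2\theta}=64\delta^4\varepsilon^3$. If $p_0\le\varepsilon$, then a continuous $S$ satisfying (10) with $L=L_0$, together with a projection $T$, can force $N(\varepsilon)\gtrsim1/(\varepsilon p_0)$.

Take $H_1=\mathbb R^2$, $H_2=\mathbb R$ and

$$\nu=(3\varepsilon,\sqrt{1-9\varepsilon^2}),\qquad Av=\delta\langle\nu,v\rangle,\qquad T=P_{\{Az\}}.$$

Put $s_0=p_0^\theta/8$ and $y_0=\gamma_0p_0/2$, and define

$$k(y)=s_0\Big(1-\frac{|y|}{y_0}\Big)_++\frac{4y^2}{\lambda^2},\qquad F(x,y)=\Big(k(y),-\frac y\lambda\Big).$$

On the box $E=\{|x|\le3/4,\ |y|\le\lambda/6\}$ we have $0<k\le1/4$. Therefore

$$\langle F,z-q\rangle\ge k/4,\qquad\|F\|^2=k^2+y^2/\lambda^2\le k/2,$$

so $\|q+F(q)-z\|\le\|q-z\|$ on $E$.

Choose a Lipschitz function $\chi:\mathbb R^2\to[0,1]$, depending only on $\lambda$, which vanishes outside $E$ and equals one on $E'=\{|x|\le5/8,\ |y|\le\lambda/12\}$. Define

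$$Sq=z+\chi(q)\big(q+F(q)-z\big).$$

On $E$, the first coordinate of $Sq-q$ is $\chi k+(1-\chi)(1-x)>0$. Outside $E$, we have $Sq=z$. Thus $S$ is continuous and quasi-nonexpansive, with $Fix(S)=\{z\}$.

The first summand of $k$ is bounded by $1/8$ and has $\theta$-Hölder constant at most $s_0/y_0^\theta\le1/\gamma_0$. All other terms defining $S$ are bounded and Lipschitz on the ball of radius $4$, with constants depending only on $\lambda$. Hence (10) holds with some $L_0=L_0(\lambda,\gamma_0)$, which we take to be at least $8$.

Now let $q=(x,0)$ with $|x|\le1/2$. Then $s=s_0$ and $r=j\varepsilon$, where $j=3(1-x)\in[3/2,9/2]$. By construction,

$$s_0^2=\delta^4\varepsilon^3/p_0\ge\delta^4\varepsilon^2.$$

We have $u=q+p\nu$ with $p=\gamma_0\delta^4r^3/(s_0^2+\delta^4r^2)$. Consequently

$$\gamma_0p_0\le\gamma_0p_0\frac{j^3}{1+j^2}\le p\le\min\{92p_0,\ 9\varepsilon/2\}.$$

For small $\varepsilon_0$, the point $u$ lies in $E'$ and its second coordinate $y$ satisfies $y_0\le y\le p$. Thus

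$$Wq=u+\lambda F(u)=\big(x+3\varepsilon p+4y^2/\lambda,\ 0\big).$$

Claim 1 applies with $\bar h\lesssim\varepsilon p_0$, which proves Claim 4.

It remains to combine the examples. Claim 2 proves the assertion for (a), and it supplies the term $\varepsilon^{-2}$ in every class. Claims 2 and 3 prove it for (c), since $\delta^{-2}\varepsilon^{-2}\le\varepsilon^{-2}$ when $\delta>1$.

The operators $S$ in Claims 2 and 3 are firmly nonexpansive, so they satisfy (10) with $L=8$ for every $\theta$. The remaining term in (b) is comparable to $1/(\varepsilon p_0)$. Claim 4 supplies it when $p_0\le\varepsilon$, and otherwise it is $\lesssim\varepsilon^{-2}$. This proves the assertion for (b). Claims 2 and 4, with $\theta=0$, prove it for (d). □

**Remark 3.9.** 1. In each example, the points $q_n$ remain at distance at least $R/2$ from $\Omega$ during the period counted in the lower bound.

2. If (3) is replaced by (2), the proof of Lemma 3.6 still applies, and the first alternative in (8) always holds. Then (9) gives the usual bound $N(\varepsilon)\lesssim\varepsilon^{-2}$. The losses in Theorem 3.8 are therefore due to the additional term in (3).

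3. The exponent $4/3$ persists when a proximity operator is applied without relaxation, that is, with $\lambda=1$. The proof of Theorem 3.7(a) applies because (5) holds with $\beta=-1$. For the lower bound, take the proximity operator $S=(I+P_C)/2$. With $\lambda=1$ it produces the same iterates as $P_C$ does with $\lambda=1/2$, once $(A,T)$ is rescaled by $c=\sqrt2$.

## 4. Application to signal processing

The experiments in [13] recover a sparse signal by solving (1) with

$$S=P_C,\qquad C=\{x\in\mathbb R^d:\|x\|_1\le t\},\qquad T=P_{\{b\}}.\tag{15}$$

Suppose that $\Omega\ne\emptyset$, as happens for noiseless data when the signal lies in $C$. Hoffman's theorem [8] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. It yields $\Gamma\ge1$ such that

$$\operatorname{dist}(q,\Omega)\le\Gamma\max\{r(q),\operatorname{dist}(q,C)\}\qquad\text{for }\|q\|\le4R.\tag{16}$$

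The same $\Gamma$ works after $A$ and $b$ are multiplied by a common positive number. The next theorem applies to any problem with such an error bound.

**Theorem 4.1.** *Assume Conditions 3.1–3.3, with $\rho_n>0$ and $\rho_{n+1}/\rho_n\to1$.*

(a) *If $S=P_C$ for a closed convex set $C$, and (16) holds with $\Gamma\ge1$, then*

$$\limsup_{n\to\infty}\frac{\operatorname{dist}(v_n,\Omega)}{\rho_n}\lesssim R\,\Gamma^2(1+\delta^{-4/3}).$$

(b) *Suppose also that $\kappa_n=o(\rho_n)$ and that $\{\xi_n\}$ converges. For every $\delta>0$ and $\Gamma\ge3$, there is a split feasibility problem in the plane, with $\|A\|=\delta$ and radius $R$, which satisfies (16) and for which, when $v_0=v_1=0$,*

$$\lim_{n\to\infty}\frac{\operatorname{dist}(v_n,\Omega)}{\rho_n}\asymp R\,\Gamma^2(1+\delta^{-4/3}).$$

*This limit does not depend on $\{\alpha_n\}$.*

*Proof.* Take $R=1$ and define

$$V(v)=\operatorname{dist}(v,\Omega)+\frac{c_0}{8\Gamma}\operatorname{dist}(v,C).$$

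This function is convex and $2$-Lipschitz, and it lies between $\operatorname{dist}(\cdot,\Omega)$ and $2\operatorname{dist}(\cdot,\Omega)$.

**Claim 1.** There is $c_1\in(0,1)$, depending only on $c_0,\lambda,\gamma_0$, such that

$$V(Wq)\le(1-c_1m/\Gamma^2)V(q)\qquad\text{for }\|q\|\le4.$$

Points of $\Omega$ are fixed by $W$, so assume $d:=\operatorname{dist}(q,\Omega)>0$. By (6) with $\bar z=P_\Omega q$,

$$\operatorname{dist}(Wq,\Omega)\le d-\frac{c_0\Delta}{2d}.$$

Here $s=\operatorname{dist}(q,C)$, and

$$\operatorname{dist}(Wq,C)=(1-\lambda)\sigma\le(1-\lambda)s+p.$$

Since $s\le\sigma+p\le2e$, the error bound gives $d\le2\Gamma e$. Thus $p\le2\Gamma\Delta/d$ by (7). Combining these estimates,

$$V(Wq)\le V(q)-\frac{c_0\Delta}{4d}-\frac{c_0\lambda s}{8\Gamma}.\tag{17}$$

If $s\ge md/\Gamma$, the last term in (17) gives a decrease $\gtrsim md/\Gamma^2$. Otherwise (16) forces $r\ge d/\Gamma$. Applying (8) with $\varepsilon=d/\Gamma$, and using $\delta^4\ge m^3$, we get

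$$\Delta\ge\frac{\gamma_0md^2}{2\Gamma^2}.$$

The middle term in (17) then gives the same decrease. Since $V(q)\le2d$, the claim follows.

**Claim 2.** Assertion (a) holds.

We have $V(0)\le2$ and $V(q_n)\le V(v_n)+2\rho_n$. Convexity and Claim 1 give

$$V(v_{n+1})\le(1-ac_1m/\Gamma^2)V(v_n)+4\rho_n.$$

Dividing by $\rho_{n+1}$ yields $\limsup V(v_n)/\rho_n\le4\Gamma^2/(ac_1m)$.

**Claim 3.** Assertion (b) holds.

Use the two lines from Claim 2 of Theorem 3.8, with $\sin(\Theta/2)=1/\Gamma$. Then $\Theta\le\pi/4$ and $\Theta\asymp1/\Gamma$. For every $w\in\mathbb R^2$,

$$\langle\nu_1,w\rangle^2+\langle\nu_2,w\rangle^2\ge(1-\cos\Theta)\|w\|^2=2\Gamma^{-2}\|w\|^2,$$

so (16) holds. By (12), $v_n=(1-\ell_n,0)$ for all $n$, where

$$\ell_{n+1}=(1-\rho_n-\xi_nh)\ell_n+\rho_n+O(\kappa_n).$$

Let $\xi=\lim\xi_n$. Since $0<\xi h<1$, we obtain

$$\frac{\ell_n}{\rho_n}\longrightarrow\frac1{\xi h}\asymp\frac{\Gamma^2}{m}.$$

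This completes the proof. □

For the parameters used in [13], Theorem 4.1(a) gives $\operatorname{dist}(v_n,\Omega)=O(1/n)$ on every consistent problem (15). If the signal is the unique solution, the mean squared error is $O(n^{-2})$. Part (b) proves sharpness among polyhedral problems; we do not claim sharpness within the narrower family (15).

The matrices in those experiments are orthonormalized, so $\|A\|=1$, and $S$ is a projection. In that case our bounds have the same order as the bound for (2), so such experiments cannot reveal the dependence on $\|A\|$.

## 5. Conclusions

The step size (3) is computed without the norm of $A$, but its efficiency depends on that norm. Under Conditions 3.1–3.3, and with the restrictions of Theorem 3.8 for the lower bounds, we have found this dependence up to constants. For small $\|A\|$, the loss is $\|A\|^{-4/3}$ for proximity operators and $\|A\|^{-2}$ for nonexpansive operators. For general demicontractive operators the complexity rises to $\|A\|^{-4}\varepsilon^{-4}$. Capped momentum does not remove these losses, whereas deleting $\|(I-S)q\|^2$ from the denominator does.
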